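# A short convergence proof for an adaptive observer with nonlinear parametrization and parametric constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyukin, Rogachev and Nijmeijer proposed an adaptive observer that searches for nonlinearly entering parameters until an output test and a feasibility test are both passed. We give a short, self-contained proof of their convergence theorem that uses no small-gain theorem. The setting is theirs: two excitation hypotheses, a stabilizing output gain, a slow search, and a dead zone that dominates the disturbance. The parameter and constraint estimates need the hypotheses for one starting time only. The state estimate is proved when they hold for every starting time, and an example shows that it can fail when they are assumed for just one.

*Keywords:* Adaptive observers, nonlinear parametrization, persistency of excitation, Lyapunov functions.

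## 1. Introduction

Adaptive observers are well understood when the unknown parameters enter the model linearly; see Bastin and Gevers (1988) and Marino and Tomei (1993). For nonlinear parametrizations, Tyukin et al. (2013) coupled a classical observer to a slow search along a dense curve. Tyukin, Rogachev and Nijmeijer (2014), cited below as TRN, made this search respect an equality constraint on the parameters.

The main difficulty in their convergence theorem (TRN, Theorem 3) is to show that the search stops. TRN use a lemma of non-uniform small-gain type, proved by induction over an infinite sequence of hitting times. For the remaining steps they refer to Tyukin et al. (2013), who in turn invoke an exponential stability theorem for linear time-varying systems.

There is a more direct reason why the search stops. As a model, take

$$\dot V\le -2V+H^2,\qquad -\gamma\sqrt V\le \dot H\le 0,\qquad 0<\gamma\le \tfrac12, \tag{1}$$

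where $V$ is a squared error and $H$ is the distance left to a good parameter value. Put $W=H^2-V$. While $H,W\ge0$ we have $\dot H\ge -H/2$ and $\dot W\ge-2W$. If both start positive, neither can reach zero, so the good value is never passed.

This is the forward-invariant cone of Gorban et al. (2013). Gorban et al. (2014) noted that it applies to a prototype of the observer with one nonlinear parameter and no dead zone, disturbance or constraint. We shift the cone to match the dead zone, and the same two inequalities then handle the full observer.

Two further devices keep the proof short and self-contained. First, an explicit strict Lyapunov function replaces the stability theorem. Its construction follows Mazenc et al. (2009) and Loría et al. (2019). Second, after the search has converged, two projections of the error equation give the parameter estimate and the state estimate together. The underlying change of variables appears in Tyukin and Gorban (2013). The error coordinates, and the observation that a slow search preserves excitation, come from Tyukin et al. (2013) and TRN. Beyond elementary facts on differential equations, we quote only Kronecker's theorem and Barbalat's lemma.

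One point in the statement needs care. The hypotheses of TRN depend on the starting time $t_0$, and their problem is posed for all $t_0$. When the hypotheses hold for all starting times, we prove all three conclusions of the theorem. When they are assumed for a single starting time, two conclusions remain true, but the state estimate is false in general. For that case we prove the state estimate up to indistinguishable trajectories. We also give a sufficient condition for the original estimate, and show that without disturbances it is necessary if the estimate is to hold from every initial state of the observer.

Section 2 states the problem and Section 3 recalls the observer. Section 4 contains the theorem and its proof, Section 5 gives the counterexample, and Section 6 concludes. The Lyapunov computation is in the Appendix.

## 2. Problem Formulation

The plant is

$$\dot x=Ax+\Psi(t,\lambda,y)\theta+g(t,\lambda,y,u)+\xi(t),\qquad y=C^Tx, \tag{2}$$

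$$A=\begin{pmatrix}0&I_{n-1}\\0&0\end{pmatrix},\qquad C=\mathrm{col}(1,0,\dots,0).$$

The unknown pair $p=(\lambda,\theta)$ lies in a known box $\Omega_\lambda\times\Omega_\theta\subset\mathbb R^k\times\mathbb R^m$, where $\Omega_\lambda=\prod_j[\lambda_{j,\min},\lambda_{j,\max}]$. It satisfies $\pi(p)=0$ for a given Lipschitz function $\pi:\mathbb R^{k+m}\to\mathbb R$. The disturbance $\xi$ is continuous, with $\|\xi(t)\|\le\Delta_\xi$, and $\Psi,g,u$ are $\mathcal C^1$.

Along the observed trajectory we write $\Psi(t,\lambda')$ for $\Psi(t,\lambda',y(t))$ and $g(t,\lambda')$ for $g(t,\lambda',y(t),u(t))$. As in TRN, these functions and their time derivatives are bounded, and the functions are Lipschitz in $\lambda'$, uniformly in $t$.

The aim is to recover $x$, to recover $p$ up to a set $\mathcal E$ of indistinguishable values, and to make $\pi$ small at the estimate.

The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones. We put $|a|_\varepsilon=\max\{|a|-\varepsilon,0\}$.

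The letters $c,c_i,\rho$ denote positive constants, and $c$ may change from line to line. They are determined by the boxes, the bounds and Lipschitz constants of $\Psi,g,\pi$, the excitation constants $T,\mu,L$ below, and the design parameters other than $\gamma,\varepsilon$. In particular, they do not depend on $\gamma$, $\varepsilon$ or the initial state of the observer.

## 3. Observer Definition

The observer and both hypotheses can be written in terms of one linear filter. Let $B=\mathrm{col}(1,b)$, $b\in\mathbb R^{n-1}$, be such that $s^{n-1}+b_1s^{n-2}+\dots+b_{n-1}$ is Hurwitz. Put $\Pi=I-BC^T$, so that $\Pi B=0$ and $C^T\Pi=0$. For a continuous signal $w$ with $n$ rows, define

$$\tfrac{d}{dt}\mathcal M[w]=\Pi(A\mathcal M[w]+w),\quad \mathcal M[w](t_0)=0,\qquad \mathcal F[w]=C^T(A\mathcal M[w]+w). \tag{3}$$

The first row of $\mathcal M[w]$ vanishes. The other rows obey $\dot z=\Lambda z+Gw$, where $G=(-b\ \ I_{n-1})$ and $\Lambda$ is the companion matrix with first column $-b$ and ones on the superdiagonal. Since $\Lambda$ is Hurwitz, unforced solutions with zero first row decay exponentially, and for some $\kappa>0$

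$$\|\mathcal M[w](t)\|+\|\mathcal F[w](t)\|\le c\|w(t)\|+c\int_{t_0}^t\exp(-\kappa(t-\tau))\,\|w(\tau)\|\,d\tau. \tag{4}$$

So the filter increases $\sup\|w\|$ and $\limsup\|w\|$ by at most a constant factor. By (3), also $\|\frac d{dt}\mathcal F[w]\|\le c\sup(\|w\|+\|\dot w\|)$.

The observer of TRN is

$$\begin{aligned}
&M=\mathcal M[\Psi(\cdot,\hat\lambda(\cdot))],\qquad \hat\varphi^T=\mathcal F[\Psi(\cdot,\hat\lambda(\cdot))],\qquad \tilde y=C^T\hat\zeta-y,\\
&\dot{\hat\zeta}=A\hat\zeta+\ell\tilde y+B\hat\varphi^T\hat\theta+g(t,\hat\lambda),\qquad \dot{\hat\theta}=-\gamma_\theta\tilde y\hat\varphi,\qquad \hat x=\hat\zeta+M\hat\theta,
\end{aligned} \tag{5}$$

with $\gamma_\theta>0$. The gain $\ell$ must stabilize the error equations. We choose it as in Tyukin et al. (2013, Assumption 3.1): for some symmetric $P>0$ and some $q>0$,

$$P(A+\ell C^T)+(A+\ell C^T)^TP\le -qI,\qquad PB=C. \tag{6}$$

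The gain $\ell=-(A+I)B$ always qualifies (see the Appendix). Remark 5 covers other stabilizing gains.

Write $\hat p=(\hat\lambda,\hat\theta)$ and $S_j=\mathrm{col}(s_{2j-1},s_{2j})$. The search is given, for $j=1,\dots,k$, by

$$\begin{aligned}
\dot h&=\gamma\,\sigma\big(|\tilde y|_\varepsilon+|\pi(\hat p)|_\varepsilon\big), && h(t_0)=0,\\
\dot S_j&=\omega_j\dot h\left[\begin{pmatrix}0&-1\\1&0\end{pmatrix}S_j+(1-\|S_j\|^2)S_j\right], && \|S_j(t_0)\|=1,\\
\hat\lambda_j&=\lambda_{j,\min}+\tfrac12(\lambda_{j,\max}-\lambda_{j,\min})(1+s_{2j-1}).
\end{aligned} \tag{7}$$

Here $\sigma$ is bounded and Lipschitz, $\sigma(0)=0$, and $0<\sigma(a)\le D_\sigma a$ for $a>0$. The frequencies $\omega_j>0$ are rationally independent.

Each $S_j$ stays on the unit circle and has turned through the angle $\omega_jh$. Hence $s_{2j-1}=\cos(\omega_jh+\phi_j)$ for some phases $\phi_j$, and

$$\hat\lambda=\Gamma(h),\qquad \Gamma:\mathbb R\to\Omega_\lambda,\qquad \|\Gamma'\|\le c. \tag{8}$$

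Kronecker's theorem states that, for rationally independent $\omega_j$, every half-line $\{(\omega_jh+\phi_j)_j:h\ge h_0\}$ is dense in the $k$-torus. Thus $\Gamma(h)$ enters every neighborhood of $\lambda$ at arbitrarily large $h$.

Solutions exist for all $t\ge t_0$, because $\dot h,M,\hat\varphi$ are bounded and the equations for $\hat\zeta,\hat\theta$ are linear.

## 4. Main Result

We recall the two notions of excitation used by TRN.

**Definition 1** (Loría and Panteley, 2002). A function $\varphi(t,\lambda')$ is *uniformly persistently exciting* (UPE) if, for some $T,\mu>0$,

$$\int_t^{t+T}\varphi(\tau,\lambda')\varphi^T(\tau,\lambda')\,d\tau\ge\mu I\qquad\text{for all }t\ge t_0,\ \lambda'\in\Omega_\lambda. \tag{9}$$

**Definition 2.** A function $\eta(t,p')$ is *weakly nonlinearly persistently exciting* (wNPE) with respect to a set $\mathcal E$ if there are $L>0$, $t_1\ge t_0$ and $\beta\in\mathcal K_\infty$ with the following property. For all $t\ge t_1$ and $p'\in\mathbb R^{k+m}$, some $t'\in[t,t+L]$ satisfies

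$$|\eta(t',p')|\ge\beta(\mathrm{dist}(p',\mathcal E)). \tag{10}$$

For a constant pair $p'=(\lambda',\theta')$, put

$$v(t,\lambda')=(\Psi(t,\lambda')-\Psi(t,\lambda))\theta+g(t,\lambda')-g(t,\lambda),\qquad f(t,p')=\Psi(t,\lambda')(\theta'-\theta)+v(t,\lambda').$$

Thus $f$ is the change in the right-hand side of (2) when $p$ is replaced by $p'$. Define $\varphi^T(\cdot,\lambda')=\mathcal F[\Psi(\cdot,\lambda')]$ and

$$\begin{aligned}
\eta(\cdot,p')&=\mathcal F[f(\cdot,p')]=\varphi^T(\cdot,\lambda')(\theta'-\theta)+\mathcal F[v(\cdot,\lambda')],\\
X(\cdot,p')&=\mathcal M[f(\cdot,p')]=\mathcal M[\Psi(\cdot,\lambda')](\theta'-\theta)+\mathcal M[v(\cdot,\lambda')],
\end{aligned} \tag{11}$$

$$\mathcal E=\{p':\ B\varphi^T(t,\lambda')(\theta'-\theta)+v(t,\lambda')=0\ \text{ for all }t\ge t_0\}. \tag{12}$$

These are the $\varphi$, $\eta$ and $\mathcal E(\lambda,\theta)$ of TRN, who write $\mathcal F[v]$ as $C^Tv+z_1$ with $\dot z=\Lambda z+Gv$, $z(t_0)=0$. They require (10) for every value of $p$, whereas we use it only for the true value. The set $\mathcal E$ is closed and contains $p$. Note that $\varphi,\eta,X,\mathcal E$ all depend on the starting time $t_0$.

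**Theorem 3.** *Consider the plant (2) and the observer (5)–(7), started at $t_0$. Let $\varphi$ be UPE, and let $\eta$ be wNPE with respect to $\mathcal E$. Then there are $\bar\gamma>0$ and $r_1,\dots,r_4\in\mathcal K$, independent of the initial state of the observer, such that $0<\gamma<\bar\gamma$ and $\varepsilon>r_1(\Delta_\xi)$ imply*

$$\limsup_{t\to\infty}\ \mathrm{dist}(\hat p(t),\mathcal E)\le r_2(\varepsilon), \tag{13}$$

$$\limsup_{t\to\infty}\ \inf_{p'\in\mathcal E}\|\hat x(t)-x(t)-X(t,p')\|\le r_3(\varepsilon), \tag{14}$$

$$\limsup_{t\to\infty}\ |\pi(\hat p(t))|\le r_4(\varepsilon). \tag{15}$$

*If the wNPE hypothesis also holds for every later starting time, with constants that may depend on that time, then $X(\cdot,p')\equiv0$ for all $p'\in\mathcal E$. In that case (14) reads*

$$\limsup_{t\to\infty}\|\hat x(t)-x(t)\|\le r_3(\varepsilon). \tag{16}$$

Estimates (13), (15) and (16) are the three conclusions of TRN.

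*Proof of Theorem 3.*

**Step 1: the error equations.** Put $e_1=\hat\zeta-x+M\theta$, $e_2=\hat\theta-\theta$ and $e=(e_1,e_2)$. Then $\tilde y=C^Te_1$ and $\hat x-x=e_1+Me_2$. Since $\dot M=AM+\Psi(t,\hat\lambda)-B\hat\varphi^T$,

$$\dot e_1=(A+\ell C^T)e_1+B\hat\varphi^Te_2+d,\qquad \dot e_2=-\gamma_\theta\tilde y\hat\varphi, \tag{17}$$

where $d=v(t,\hat\lambda)-\xi$ satisfies $\|d\|\le c\|\hat\lambda-\lambda\|+\Delta_\xi$.

Let $\gamma\le1$. We have $\|\dot{\hat\lambda}\|\le c\gamma$, so $\hat\varphi$ and $\dot{\hat\varphi}$ are bounded by a constant. Fix $t$ and $t'\in[t,t+T]$. The signal $w(\tau)=\Psi(\tau,\hat\lambda(\tau))-\Psi(\tau,\hat\lambda(t))$ has norm at most $c\gamma(T+t'-\tau)$ for $\tau\le t'$. Hence (4) gives $\|\hat\varphi(t')-\varphi(t',\hat\lambda(t))\|\le c\gamma$. By (9), there is a constant $\gamma_0\in(0,1]$ such that, for $\gamma\le\gamma_0$ and all $t\ge t_0$,

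$$\|\hat\varphi\|+\|\dot{\hat\varphi}\|\le c,\qquad \int_t^{t+T}\hat\varphi\hat\varphi^T\,d\tau\ge\tfrac\mu2 I. \tag{18}$$

The next lemma is checked by direct differentiation in the Appendix.

**Lemma 4.** *Under (6) and (18), every solution of (17) admits a $\mathcal C^1$ function $V(t)$ with*

$$V\ge\|e\|^2,\qquad \dot V\le-2\rho V+c\|d\|^2. \tag{19}$$

**Step 2: the search stops.** Take $\delta>\Delta_\xi$ and $h^*>0$ with $\|\Gamma(h^*)-\lambda\|\le\delta$; both are specified below. Put $H=h^*-h$. Whenever $H\ge0$, (8) gives $\|\hat\lambda-\lambda\|\le cH+\delta$, so by (19)

$$\dot V\le-2\rho V+\rho c_1(H+\delta)^2.$$

Put $W=c_1(H+\delta)^2-V$. Whenever also $W\ge0$, we have $\|e\|\le\sqrt{c_1}(H+\delta)$. As $\pi$ is Lipschitz and $\pi(p)=0$, it follows that

$$\max\{|\tilde y|,|\pi(\hat p)|\}\le c_2(H+\delta).$$

The constants $c_1$ and $c_2\ge1$ do not depend on $\delta$ or $h^*$. Now set

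$$r_1(a)=c_2a,\qquad \delta=\frac{\varepsilon}{c_2},\qquad \bar\gamma=\min\Big\{\gamma_0,\frac{\rho}{4c_2D_\sigma}\Big\}.$$

The dead zone removes the term $c_2\delta=\varepsilon$. So, whenever $H,W\ge0$,

$$\dot H\ge-2\gamma D_\sigma c_2H\ge-\tfrac\rho2H,$$

$$\dot W\ge-\rho c_1(H+\delta)H+2\rho V-\rho c_1(H+\delta)^2\ge-2\rho W.$$

By Kronecker's theorem we may take $h^*$ so large that $H(t_0)>0$ and $W(t_0)>0$. Up to a first zero of $H$ or $W$, the two inequalities bound both functions below by positive exponentials. So there is no such zero, and $h<h^*$ for all time. Being nondecreasing, $h$ converges, and $\hat\lambda(t)$ tends to some $\lambda^*\in\Omega_\lambda$.

Since $\|d\|\le c(1+\varepsilon)$, (19) and (17) show that $e$ and $\dot e$ are bounded, with $\limsup\|e\|\le c(1+\varepsilon)$. The argument of $\sigma$ in (7) is therefore bounded and Lipschitz in $t$. Barbalat's lemma states that a uniformly continuous integrable function on a half-line tends to zero. It gives $\dot h\to0$. As $\sigma$ is continuous and vanishes only at $0$, its argument tends to zero. Thus

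$$\limsup|\tilde y|\le\varepsilon,\qquad \limsup|\pi(\hat p)|\le\varepsilon,\qquad \limsup\|\hat\theta\|\le c(1+\varepsilon). \tag{20}$$

This proves (15) with $r_4(\varepsilon)=\varepsilon$.

**Step 3: the two projections.** Write $O(\varepsilon)$ for any function whose norm is at most $c\varepsilon$ at all large times. Examples are $\tilde y$, $\xi$, $\dot{\hat\theta}$, and every function that tends to zero. By (4), the filter preserves this class.

Substituting $e_1=B\tilde y+\Pi e_1$ in (17) gives

$$\dot e_1=A\Pi e_1+w+B\hat\varphi^Te_2,\qquad w=d+(AB+\ell)\tilde y=v(t,\lambda^*)+O(\varepsilon).$$

Multiply this equation by $\Pi$. The last term disappears, and $\Pi e_1$ solves the filter equation in (3) with input $w$. Its first row is zero, so the effect of its initial value decays. Then multiply the same equation by $C^T$. The two results are

$$\Pi e_1=\mathcal M[v(\cdot,\lambda^*)]+O(\varepsilon),\qquad \dot{\tilde y}=\hat\varphi^Te_2+\mathcal F[v(\cdot,\lambda^*)]+O(\varepsilon).$$

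By (4), $M-\mathcal M[\Psi(\cdot,\lambda^*)]\to0$ and $\hat\varphi-\varphi(\cdot,\lambda^*)\to0$. Also, $e_2$ is bounded. With $p^*(t)=(\lambda^*,\hat\theta(t))$, comparison with (11) yields

$$\dot{\tilde y}(t)=\eta(t,p^*(t))+O(\varepsilon),\qquad \hat x(t)-x(t)=X(t,p^*(t))+O(\varepsilon). \tag{21}$$

The filter bounds, applied to $f$, also give, for $\lambda'\in\Omega_\lambda$ and any $p''$,

$$|\partial_t\eta(t,p')|\le c(1+\|\theta'\|),\qquad \|X(t,p')-X(t,p'')\|\le c(1+\|\theta'\|)\|p'-p''\|. \tag{22}$$

We now use Landau's interpolation argument. Fix a large $t$, freeze $p'=p^*(t)$, and take $t'$ from (10). Since $\dot{\hat\theta}=O(\varepsilon)$ and $\varphi$ is bounded, (21) gives $|\dot{\tilde y}-\eta(\cdot,p')|\le c\varepsilon$ on $[t,t+L+1]$.

Let $a=\sqrt{\varepsilon/(1+\varepsilon)}<1$. By (20) and the mean value theorem, $|\dot{\tilde y}|\le c\varepsilon/a$ at some point of $[t',t'+a]$. Using (22) to move from that point to $t'$, we get

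$$\beta(\mathrm{dist}(p',\mathcal E))\le|\eta(t',p')|\le c\varepsilon/a+c\varepsilon+c(1+\varepsilon)a\le c_3\sqrt{\varepsilon+\varepsilon^2}.$$

As $\hat p-p^*\to0$, this proves (13) with $r_2(\varepsilon)=\beta^{-1}(c_3\sqrt{\varepsilon+\varepsilon^2})$.

Next let $p''$ be a point of $\mathcal E$ nearest to $p^*(t)$. The second relations in (21) and (22) prove (14) with $r_3(\varepsilon)=c\varepsilon+c(1+\varepsilon)r_2(\varepsilon)$.

**Step 4: later starting times.** Let $p'\in\mathcal E$. By (12), $v=-B\varphi^T(\theta'-\theta)$. Hence $\mathcal M[v]=0$ and $\mathcal F[v]=-\varphi^T(\theta'-\theta)$, so $\eta(\cdot,p')\equiv0$. By (3), $X=X(\cdot,p')$ then satisfies

$$\dot X=AX+f(t,p'),\qquad C^TX=0. \tag{23}$$

Take $\bar t>t_0$, and let $\bar\eta,\bar X,\bar{\mathcal E}$ be defined with starting time $\bar t$. The filter forgets its initial value, so $\bar\eta(t,p')\to0$. The wNPE hypothesis for $\bar t$ puts $p'$ in the closed set $\bar{\mathcal E}$. Thus $\bar X$ also satisfies (23) for $t\ge\bar t$. The pair $(A,C)$ is observable, so $X=\bar X$ there. In particular $X(\bar t)=\bar X(\bar t)=0$. $\square$

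**Remark 5.** Condition (6) is used only in Lemma 4. Suppose instead that $\ell$ is any gain making (17) with $d=0$ uniformly exponentially stable, with constants common to all regressors that obey (18). Let $\Phi$ be the transition matrix. Then a constant multiple of $\int_t^\infty\|\Phi(\tau,t)e(t)\|^2d\tau$ satisfies (19), and the proof is unchanged.

## 5. Example

By (23), for $p'\in\mathcal E$ the function $x+X(\cdot,p')$ solves the plant equation with parameter $p'$ and produces the same output. This explains the form of (14). We now show that, for a single starting time, the term $X$ cannot be dropped.

Let $t_0=0$, $\Delta_\xi=0$, $\Omega_\lambda=\Omega_\theta=[-1,1]$ and $\pi(\lambda,\theta)=\lambda+\theta$. Consider

$$\dot x_1=x_2+\lambda\sin t,\qquad \dot x_2=\theta(\sin t+\cos t)+\lambda\sin t.$$

Take $B=\mathrm{col}(1,1)$ and $\ell=-(A+I)B=\mathrm{col}(-2,-1)$. Then $\Psi=\mathrm{col}(0,\sin t+\cos t)$ and $g=B\lambda\sin t$. Solving (3) gives $\mathcal M[\Psi]=\mathrm{col}(0,\sin t)$, and so

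$$\varphi=\sin t,\qquad \eta=(\lambda'+\theta'-\lambda-\theta)\sin t,\qquad \mathcal E=\{p':\lambda'+\theta'=\lambda+\theta\}.$$

For $t_0=0$ and every value of $p$, both hypotheses hold with $T=L=4$, $\mu=1$ and $\beta(a)=a$.

For $p=(-1,1)$ the plant has the solution $x=\mathrm{col}(0,\sin t)$, with $y\equiv0$. The observer started from $\hat\zeta=0$, $\hat p=0$ keeps $\hat x\equiv0$. So $\limsup\|\hat x-x\|=1$ for all $\gamma,\varepsilon>0$, and (16) fails for small $\varepsilon$. No other observer can recover the state for all admissible parameters either, because $p=(0,0)$, $x\equiv0$ gives the same output and also satisfies the constraint.

Feasible, indistinguishable trajectories of this kind are the only obstruction.

**Proposition 6.** *Assume the hypotheses of Theorem 3 for one starting time, and let $\mathcal E_*=\{p'\in\mathcal E:\lambda'\in\Omega_\lambda,\ \pi(p')=0\}$. If $X(t,p')\to0$ for every $p'\in\mathcal E_*$, then (16) holds for some $r_3\in\mathcal K$, which may depend on the plant trajectory. If $\Delta_\xi=0$, this condition is also necessary for (16) to hold for all $\varepsilon>0$ and all initial states of the observer.*

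*Proof.* The function $\chi(p')=\limsup_t\|X(t,p')\|$ is continuous on $\Omega_\lambda\times\mathbb R^m$ by (22). By (13) and (20), the limit points of $p^*(t)$ lie in the compact set

$$K_\varepsilon=\{p':\lambda'\in\Omega_\lambda,\ \|\theta'\|\le c(1+\varepsilon),\ \mathrm{dist}(p',\mathcal E)\le r_2(\varepsilon),\ |\pi(p')|\le\varepsilon\}.$$

So (21) and (22) give $\limsup\|\hat x-x\|\le c\varepsilon+\max_{K_\varepsilon}\chi$. As $\varepsilon\downarrow0$, the sets $K_\varepsilon$ decrease to a subset of $\mathcal E_*$, where $\chi=0$. The bound is therefore nondecreasing in $\varepsilon$ and tends to zero with $\varepsilon$. Hence it has a majorant in $\mathcal K$.

Conversely, let $\Delta_\xi=0$ and $p'\in\mathcal E_*$. Start the observer with $\hat p=p'$ and $\hat\zeta=x(t_0)$. By (12), the solution of (7) and (17) is $h\equiv0$, $e_1\equiv0$, $\hat p\equiv p'$. Then $\hat x-x=Me_2=X(\cdot,p')$ for all $\gamma,\varepsilon$. So (16) forces $X(t,p')\to0$. $\square$

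In particular, one starting time suffices in the identifiable case $\mathcal E=\{p\}$.

## 6. Conclusion

Convergence of the constrained observer of TRN follows from one Lyapunov inequality, one shifted invariant cone, and two projections of the error equation. The admissible search speed does not depend on the dead zone or on the initial state of the observer. The parameter and constraint estimates need excitation for one starting time. The state estimate holds if the hypotheses hold for every starting time, and otherwise it holds up to indistinguishable trajectories.

## Appendix

*Proof of Lemma 4.* Let

$$R(t)=\int_t^\infty\exp(t-\tau)\,\hat\varphi(\tau)\hat\varphi^T(\tau)\,d\tau.$$

Then $\dot R=R-\hat\varphi\hat\varphi^T$. By (18), $\mu_0I\le R\le cI$ with $\mu_0=\frac\mu2\exp(-T)$. Put

$$V=KV_0-\tilde y\,\hat\varphi^Te_2-e_2^TRe_2,\qquad V_0=e_1^TPe_1+\|e_2\|^2/\gamma_\theta,$$

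with $K>0$ to be chosen. From (6), (17), (18) and $C^TB=1$,

$$\begin{aligned}
\dot V_0&\le-q\|e_1\|^2+c\|e\|\|d\|,\\
\tfrac d{dt}(-\tilde y\,\hat\varphi^Te_2)&\le-(\hat\varphi^Te_2)^2+c\|e\|(\|e_1\|+\|d\|),\\
\tfrac d{dt}(-e_2^TRe_2)&\le(\hat\varphi^Te_2)^2-\mu_0\|e_2\|^2+c\|e\|\|e_1\|.
\end{aligned}$$

The terms $(\hat\varphi^Te_2)^2$ cancel. So, with $c_0$ independent of $K$,

$$\dot V\le-Kq\|e_1\|^2-\mu_0\|e_2\|^2+c_0\|e\|\|e_1\|+c_0(K+1)\|e\|\|d\|.$$

Fix $K$ so large that $V\ge\|e\|^2$ and $Kq\ge\mu_0+c_0^2/\mu_0$. Apply $a\|e\|\le\frac{\mu_0}4\|e\|^2+a^2/\mu_0$ to each of the last two terms. This gives $\dot V\le-\frac{\mu_0}2\|e\|^2+c\|d\|^2$. Since $V\le c\|e\|^2$, (19) follows. $\square$

*A gain satisfying (6).* Let $\ell=-(A+I)B$. For $n=1$, take $P=1$. For $n\ge2$, choose $P_0>0$ with $P_0\Lambda+\Lambda^TP_0=-2I$, and put $P=CC^T+G^TP_0G$. Then $P>0$, and $PB=C$ because $GB=0$.

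Along $\dot e_1=(A+\ell C^T)e_1$, the coordinates $\tilde y=C^Te_1$ and $z=Ge_1$ obey $\dot{\tilde y}=-\tilde y+z_1$ and $\dot z=\Lambda z$. Hence

$$\tfrac d{dt}(e_1^TPe_1)=-2\tilde y^2+2\tilde yz_1-2\|z\|^2\le-\tilde y^2-\|z\|^2,$$

which is (6) for some $q>0$. $\square$
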